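# A SHORT PROOF OF SHAPIRO'S THEOREM ON METRIC PROJECTIONS IN $\mathbf{R}^n$: BOUNDARY CASE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Shapiro proved that if a closed subset $S$ of a finite-dimensional normed space has an approximating cone at $x_0\in S$, then along each ray from $x_0$ the nearest points of $S$ lie, to first order, among the nearest points of the cone. We derive this theorem directly from the definition, using one triangle inequality and the Bolzano–Weierstrass theorem. The differentiability of the distance function at $x_0$, on which the original proof rests, comes out as a consequence.

**1. Introduction.** Fix a norm $\|\cdot\|$ on $\mathbf{R}^n$ and a nonempty closed set $S\subset\mathbf{R}^n$, and write $d(x,A)=\inf\{\|x-a\|:a\in A\}$. By $P_S$ we mean any mapping of $\mathbf{R}^n$ into $S$ such that

$$\|x-P_Sx\|=d(x,S)\qquad\text{for all }x.$$

We assume neither convexity of $S$, nor strict convexity of the norm, nor any regularity of the selection $P_S$.

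For convex sets in Hilbert space, the directional derivative of $P_S$ at a point of $S$ is the projection onto the tangent cone [4, 8]. Shapiro [7, Theorem 2] found the corresponding statement for any norm on $\mathbf{R}^n$ and any closed set having an approximating cone in the sense of Chernoff [2]. His proof has two stages: he first obtains a two-sided first-order expansion of $d(\cdot,S)$, and then uses it to identify the cluster points of the difference quotients of $P_S$. The theory of set convergence offers another route, the shortest we know of. There one restates the hypothesis as Painlevé–Kuratowski convergence of the sets $t^{-1}(S-x_0)$ (see Geyer [3]), deduces convergence of their distance functions, and passes from distances to projections (Rockafellar and Wets [6, Corollary 4.7 and Proposition 4.9], for the Euclidean norm).

In this note we show that these intermediate results can be dispensed with: it is enough to compare the projection with one nearest point of the cone. Testing a minimizer against a competitor and passing to a cluster point is a classical device, familiar from Berge's maximum theorem [1] and from [6, Chapter 7], and the cluster points considered below are those of [7]. For directions lying in the cone, where the comparison alone suffices, see also Olikier [5, Proposition 2] (Euclidean norm). Our contribution is the reduction of the whole proof to this one step. The proof is given in §2. In §3 we recover the accompanying necessary conditions of [7] and give a criterion for a single direction. No result from the works cited is used in any proof.

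**2. Approximating cones and the first-order behavior of metric projections.** A *closed cone* is a nonempty closed set $\mathcal C$ with $t\mathcal C=\mathcal C$ for all $t>0$. Such a set contains $0$ and satisfies $d(tz,\mathcal C)=t\,d(z,\mathcal C)$. The following is [7, Definition 1] in $o$-notation.

DEFINITION 1. A closed cone $\mathcal C$ is an *approximating cone* to $S$ at $x_0\in S$ if, as $h\to0$,

$$d(h,\mathcal C)=o(\|h\|)\quad\text{for } x_0+h\in S, \tag{2.1}$$

$$d(x_0+h,S)=o(\|h\|)\quad\text{for } h\in\mathcal C. \tag{2.2}$$

Both left-hand sides vanish at $h=0$, so this value need not be excluded. The points of $\mathcal C$ nearest to $y$ form the nonempty set

$$\Pi y=\{z\in\mathcal C:\|y-z\|\le d(y,\mathcal C)\}.$$

THEOREM 1 (Shapiro). *If $\mathcal C$ is an approximating cone to $S$ at $x_0\in S$, then for every $y\in\mathbf{R}^n$,*

$$\lim_{t\to0^+}\frac{d\big(P_S(x_0+ty),\,x_0+t\Pi y\big)}{t}=0. \tag{2.3}$$

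PROOF. Translate so that $x_0=0$ and put $z_t=t^{-1}P_S(ty)$. The quotient in (2.3) is then $d(z_t,\Pi y)$. Pick $p\in\Pi y$. By the triangle inequality, and by (2.2) with $h=tp$,

$$\|y-z_t\|=\frac{d(ty,S)}{t}\le\|y-p\|+\frac{d(tp,S)}{t}=d(y,\mathcal C)+o(1). \tag{2.4}$$

Hence $z_t$ stays bounded as $t\to0^+$, and (2.1) with $h=tz_t\in S$ gives

$$d(z_t,\mathcal C)=\frac{d(tz_t,\mathcal C)}{t}=o(1). \tag{2.5}$$

By (2.5) and (2.4), every cluster point $z$ of $z_t$ as $t\to0^+$ lies in $\mathcal C$ and satisfies $\|y-z\|\le d(y,\mathcal C)$, that is, $z\in\Pi y$. A bounded family in $\mathbf{R}^n$ approaches the set of its cluster points (Bolzano–Weierstrass), so $d(z_t,\Pi y)\to0$. $\square$

In particular, if $\Pi y=\{p\}$, then $P_S(x_0+ty)=x_0+tp+o(t)$, so that $p$ is the directional derivative of $P_S$ at $x_0$ in the direction $y$.

It may be useful to say what has been saved. Both routes described in §1 establish the limit $t^{-1}d(x_0+ty,S)\to d(y,\mathcal C)$ before they turn to projections. The lower estimate in this limit is superfluous, because a point of $\mathcal C$ cannot be closer to $y$ than $d(y,\mathcal C)$. The upper estimate requires (2.2) along one ray only, and it already contains the bound on $z_t$, which [7] derives separately. Thus each of the two hypotheses is invoked exactly once, and there is no need to translate them into set convergence.

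**3. Necessary conditions and the contingent cone.** We no longer assume that an approximating cone exists. For $x_0\in S$ and $t>0$ set

$$f_t(y)=\frac{d(x_0+ty,S)}{t},\qquad z_t=\frac{P_S(x_0+ty)-x_0}{t},$$

so that $f_t(y)=\|y-z_t\|$. Each $f_t$ is Lipschitz with constant $1$. Directional differentiability of $d(\cdot,S)$ at $x_0$ means that $f_t(y)$ has a limit as $t\to0^+$ for every $y$. Bouligand's contingent cone is

$$T=\Big\{p:\liminf_{t\to0^+}f_t(p)=0\Big\}.$$

It is a closed cone, since $\liminf f_t$ is Lipschitz and positively homogeneous.

The cone $T$ always satisfies (2.1). Indeed, let $0\ne h_k\to0$ with $x_0+h_k\in S$, and put $u_k=h_k/\|h_k\|$. Since $f_{\|h_k\|}(u)\le\|u-u_k\|$ for all $u$, every cluster point of the bounded sequence $u_k$ lies in $T$. Therefore $d(h_k,T)/\|h_k\|=d(u_k,T)\to0$.

The next statement contains [7, Theorem 1], which now follows the main theorem instead of preceding it.

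THEOREM 2. *For $x_0\in S$ the following are equivalent:*

(a) *$S$ has an approximating cone at $x_0$;*

(b) *for some closed cone $\mathcal C$, relation (2.3) holds for all $y$;*

(c) *$d(\cdot,S)$ is directionally differentiable at $x_0$.*

*When they hold, the cones in* (a) *and* (b) *equal $T$, and the directional derivative in* (c) *is $d(\cdot,T)$.*

PROOF. By Theorem 1, (a) implies (b) with the same cone.

Assume (b). All points of $\Pi y$ are at distance $d(y,\mathcal C)$ from $y$, so

$$|f_t(y)-d(y,\mathcal C)|\le d(z_t,\Pi y)\to0.$$

This gives (c) with derivative $d(\cdot,\mathcal C)$, and the definition of $T$ then shows that $T=\mathcal C$.

Assume (c). Then $f_t(p)\to0$ for each $p\in T$. The $f_t$ have a common Lipschitz constant, so the convergence is uniform on the compact set $\{p\in T:\|p\|=1\}$. Taking $t=\|h\|$ and $p=h/\|h\|$ gives (2.2) for $T$. As $T$ also satisfies (2.1), we obtain (a). $\square$

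If $P_S$ is directionally differentiable at $x_0$, then $f_t(y)=\|y-z_t\|$ converges for every $y$, and Theorem 2 shows that the approximating cone exists. This is the necessity statement of [7]. For a single direction less is required.

THEOREM 3. *Let $x_0\in S$, and suppose that $y$ has exactly one nearest point $p$ in $T$. Then $P_S$ has a directional derivative at $x_0$ in the direction $y$ if and only if*

$$d(x_0+tp,S)=o(t),\qquad t\to0^+. \tag{3.1}$$

*In that case the derivative is $p$.*

PROOF. The proof of Theorem 1 used only (2.1) and (3.1). If (3.1) holds, that proof therefore applies with $\mathcal C=T$ and gives $z_t\to p$.

Conversely, let $z_t\to z$. Then $f_t(z)\le\|z-z_t\|\to0$, so $z\in T$. Taking lower limits in $\|y-z_t\|\le\|y-p\|+f_t(p)$ gives $\|y-z\|\le\|y-p\|$. Hence $z=p$, and $f_t(p)\to0$, which is (3.1). $\square$

EXAMPLE. Let $A=\{0\}\cup\{2^{-k}:k\ge1\}$, the set used in [7, §3], and take $S=A\times\mathbf{R}$ in the Euclidean plane, with $x_0=0$. Here $T=\mathbf{R}_+\times\mathbf{R}$, and the point of $T$ nearest to $y=(y_1,y_2)$ is $p=(\max\{y_1,0\},y_2)$. If $y_1\le0$, then $tp\in S$ for all $t>0$. If $y_1>0$, then $f_t(p)=y_1/3$ whenever $ty_1=3\cdot2^{-k-2}$ with $k\ge1$. Thus $S$ has no approximating cone at $0$, and Theorem 3 shows that $P_S$ has a directional derivative there exactly in the directions with $y_1\le0$.
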